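# Worst-Case Wrong-Way Risk in Continuous Time for Nondegenerate Diffusion Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case credit valuation adjustment (CVA) is the largest expected loss at default over all joint laws of a given exposure process and a given default time. Glasserman and Yang compute it on a fixed set of dates. We characterize it in continuous time. We assume that the portfolio value is a smooth function of a diffusion with smooth coefficients, in any dimension, and that its volatility is nondegenerate. We also assume that survival has positive probability and that the default density has bounded variation and is bounded away from zero. In the worst case, a loss occurs at the unique time at which the portfolio value most exceeds a deterministic curve. Our central result is that this curve is strictly smoother, in an averaged sense, than the exposure paths. As a result, the exposure near default follows a three-dimensional Bessel process.

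This determines the effect of each approximation used to compute the bound. A grid of mesh $\Delta$ lowers it by an explicit multiple of $\sqrt\Delta$. A relative entropy penalty of weight $1/\theta$ lowers it by $2Q_+/\theta$ to first order, where $Q_+$ is the probability of a loss under the worst-case law. When the bound is positive, the usual linear program on $N$ paths has a bias of order at least $N^{-1/2}$, however the grid is refined. With modified coefficients and a suitable grid, the same program satisfies a central limit theorem centered at the continuous-time bound.

**Keywords:** credit valuation adjustment, wrong-way risk, optimal transport, regularity of dual potentials, Bessel process, entropic regularization.

# 1 Introduction

The loss that a bank suffers from the default of a derivatives counterparty depends on what the contracts are worth at that moment. Banks have detailed models for the value of the contracts, and credit spreads imply a distribution for the time of default. Much less is known about the dependence between the two. A tendency of default to coincide with high exposure is called wrong-way risk. It can greatly increase the expected loss, known as the credit valuation adjustment or CVA.

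Glasserman and Yang [9] bound this effect by maximizing CVA over all joint laws with the given marginals. They fix $d$ dates, simulate $N$ exposure paths, and solve a linear program. They temper the result with a relative entropy penalty of weight $1/\theta$. They prove consistency as $N\to\infty$, with $d$ and $\theta$ fixed.

Default can occur at any time, so the dates, like $N$ and $\theta$, are a choice made by the analyst. Two questions follow. What is the worst case that the method is trying to find? And how much of the reported number is due to these choices? Glasserman and Yang point out that the description of optimal couplings by subgradients gives little practical help with the first question.

We address both questions for diffusion exposures with nondegenerate volatility. The precise conditions, (A1)–(A3) in Section 2, allow any number of risk factors and piecewise constant positive hazard rates. We show that there is a unique curve $\psi$ such that a worst-case loss occurs at the time $\rho$ at which the portfolio value $V$ most exceeds $\psi$. If $V$ never exceeds $\psi$, there is no loss and we set $\rho=\infty$. Let $\sigma$ be the volatility of $V$, and let $Q_+=\mathbb P(\rho<\infty)$. The bound on a grid of mesh $\Delta$ and the penalized continuous-time bound satisfy
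$$\mathrm{CVA}^\Delta_*=\mathrm{CVA}_*-\beta\,\mathbb E[\sigma_\rho;\rho<\infty]\sqrt\Delta+o(\sqrt\Delta),\qquad \mathrm{CVA}_\theta=\mathrm{CVA}_*-\frac{2Q_+}{\theta}+o(1/\theta),$$
with $\beta\approx0.5826$. The second coefficient is universal. If the portfolio is in the money often enough, $Q_+$ is simply the default probability, and the market model drops out. We also show that, if $\mathrm{CVA}_*>0$, no refinement of the grid makes the bias of the linear program $o(N^{-1/2})$. We then give a modification that has valid confidence intervals.

The obstacle to all of these results is the regularity of $\psi$. Our problem is an optimal transport problem whose cost, the value of a path at a time, is nowhere differentiable in time. A dual potential inherits the modulus of continuity of the cost, which here is just short of Hölder order $1/2$. If $\psi$ were really that rough, it would affect $V-\psi$ at every scale. We prove that it is smoother. The proof compares the model with a slightly time-changed copy and controls near ties by integration by parts on Wiener space. It requires no convexity or twist condition.

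Several lines of work are related to ours. Kenyon and Green [13] note that a relaxation of the bound in [9] generally grows as the grid is refined. The supremum of $\mathbb E[V_\tau]$ over couplings is Fernique's functional [8]. For Gaussian processes, Liu [16] determines its entropic version up to constant factors. Exact expansions of entropic transport are known for smooth costs; see Pal [19], Malamut and Sylvestre [17], and Cardoso-Perelló, González-Sanz, and Nutz [4]. For quadratic cost on $\mathbb R^n$, the penalty changes the transport cost by about $n/(2\theta)$ [17]. In the semidiscrete case the change is of order $\theta^{-2}$ (Altschuler, Niles-Weed, and Stromme [1]).

Central limit theorems for empirical transport costs are available for a fixed finite marginal (del Barrio, González-Sanz, and Loubes [5]) and for Donsker classes of potentials (Hundrieser et al. [11]). The general covering bounds of Hundrieser, Staudt, and Munk [12] stop giving the rate $N^{-1/2}$ exactly at Hölder order $1/2$ in one dimension. None of these expansions or limit theorems covers our problem.

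The Bessel description of Brownian motion near its maximum is due to Williams [24] and Denisov [7], and Thøstesen [21] treats diffusions. The constant $\beta$ appears in Asmussen, Glynn, and Pitman [2] and Broadie, Glasserman, and Kou [3]. In those works the drift is given. In ours it is the unknown solution of a variational problem. The growth estimate in Lemma A.2 carries to Wiener space a scheme of Han and Zhu [10], which builds on Delalande and Mérigot [6] and Kitagawa, Letrouit, and Mérigot [14]. We combine it with the difference quotient method of elliptic regularity theory.

Section 2 states the problem. Section 3 describes the worst case and the effect of a grid. Section 4 treats the penalty, Section 5 treats estimation, and Section 6 gives examples. Proofs are in the appendices.

# 2 Problem Formulation

Let $W$ be a multidimensional Brownian motion. The risk factors $S_t\in\mathbb R^n$ and the discounted portfolio value $V_t$, net of recovery, are given on $[0,T]$ by
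$$dS_t=b(t,S_t)\,dt+a(t,S_t)\,dW_t,\qquad V_t=g(t,S_t),$$
with $S_0$ fixed. Set $w_t=a(t,S_t)^\top\nabla g(t,S_t)$ and $\sigma_t=|w_t|$. We make three assumptions.

**(A1)** The functions $b,a,g$ are smooth on $[0,T]\times\mathbb R^n$. Every partial derivative of $b$ and $a$ that involves a space variable is bounded. The function $g$ and all its partial derivatives have polynomial growth.

**(A2)** $\mathbb E\sup_{t\le T}\sigma_t^{-k}<\infty$ for every $k$.

**(A3)** On $[0,T]$ the default time has a density $f$ of bounded variation, with $\inf f>0$ and $Q:=\int_0^Tf<1$.

Let $\mathbb T=[0,T]\cup\{\infty\}$, where the isolated point $\infty$ stands for survival. We set $V_\infty=0$ and extend curves on $[0,T]$ by zero at $\infty$. Let $p$ be the law of the path $V$, let $q$ be the law of the default time on $\mathbb T$, and let $\Pi(p,q)$ be the set of joint laws of $(V,\tau)$ with these marginals. The worst-case CVA is
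$$\mathrm{CVA}_*=\sup_{\mu\in\Pi(p,q)}\mathbb E_\mu[V_\tau^+].\tag{2.1}$$

For $\Delta=T/d$, let $t_j=j\Delta$. Put $\lceil t\rceil=t_j$ for $t\in(t_{j-1},t_j]$, and $\lceil\infty\rceil=\infty$. The bound studied in [9] is
$$\mathrm{CVA}^\Delta_*=\sup_{\mu\in\Pi(p,q)}\mathbb E_\mu[V_{\lceil\tau\rceil}^+].$$

# 3 The Worst-Case Default Time

## 3.1 The Dual Curve

For a continuous function or step function $\varphi\ge0$ on $[0,T]$, define
$$M_\varphi=\sup_{t\in\mathbb T}\,(V_t-\varphi(t))\ge0,\qquad \mathcal J(\varphi)=\mathbb E[M_\varphi]+\int_0^T\varphi f.$$
Since $V_\tau^+\le M_\varphi+\varphi(\tau)$, we have $\mathrm{CVA}_*\le\mathcal J(\varphi)$. This inequality describes a hedge: credit protection paying $\varphi(\tau)$, together with a lookback option paying $M_\varphi$.

**Theorem 3.1.** *Suppose (A1)–(A3) hold.*

*(i) The supremum in (2.1) is attained. Among nonnegative continuous functions, $\mathcal J$ has a unique minimizer $\psi$, and $\mathcal J(\psi)=\mathrm{CVA}_*$. The curve $\psi$ is Hölder continuous of every order below $1/2$, and*
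$$\int_0^T\sup_{|u-t|\le\delta}|\psi(u)-\psi(t)|\,dt\le C\delta^{0.54},\qquad\delta>0.\tag{3.1}$$

*(ii) Let $M=M_\psi$. On $\{M>0\}$, the process $V-\psi$ almost surely has a unique maximizer $\rho$. Set $\rho=\infty$ on $\{M=0\}$. Under every worst-case joint law, almost surely, $\{V_\tau>0\}=\{M>0\}$ and $\tau=\rho$ on this event.*

*(iii) Let $Q_+=\mathbb P(M>0)\le Q$. If $\mathbb P(V_t>0)>Q$ for all $t\in(0,T]$, then $Q_+=Q$, and $\tau=\rho$ gives the unique worst-case joint law.*

If $\psi$ were replaced by a path of $V$, the left side of (3.1) would be of order $\delta^{1/2}$. We have not optimized the exponent $0.54$. What matters is that it exceeds $1/2$.

## 3.2 Exposure Near Default

Define the slack
$$R(t)=M-(V_t-\psi(t))\ge0,\qquad t\in\mathbb T,$$
so that $R(\rho)=0$ and $R(\infty)=M$. A *two-sided Bessel process* is given by $\mathcal B(\pm s)=|X^\pm_s|$, $s\ge0$, where $X^\pm$ are independent three-dimensional Brownian motions started at the origin. We set $\mathcal B(\infty)=\infty$.

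**Theorem 3.2.** *Suppose (A1)–(A3) hold. There is $c_0\in(0,1/100)$ with the following property. Let $\varepsilon$ be small, and partition $[0,T]$ into intervals, called cells, of length at most $\varepsilon^{1-c_0}$. On an enlarged probability space there are $\rho_\varepsilon\in\mathbb T$, $\hat\sigma>0$, and a two-sided Bessel process $\mathcal B$ such that:*

*(i) $\mathcal B$ is independent of $(\rho_\varepsilon,\hat\sigma)$. Given $\hat\sigma$ and the cell that contains $\rho_\varepsilon$, the time $\rho_\varepsilon$ is uniform on that cell. Every moment of $\hat\sigma$ and $1/\hat\sigma$ is bounded uniformly in $\varepsilon$.*

*(ii) On an event $\Omega_\varepsilon$ of probability at least $1-\varepsilon^{c_0}$, either $\rho=\rho_\varepsilon=\infty$, or both are finite, $|\rho-\rho_\varepsilon|\le\varepsilon^{1+c_0}$, $|\sigma_\rho-\hat\sigma|\le\varepsilon^{c_0}$, and*
$$\sup_{t\in\mathbb T}\left|\min\Big\{\frac{R(t)}{\sqrt\varepsilon},\,\varepsilon^{-c_0}\Big\}-\min\Big\{\hat\sigma\,\mathcal B\Big(\frac{t-\rho_\varepsilon}{\varepsilon}\Big),\,\varepsilon^{-c_0}\Big\}\right|\le\varepsilon^{c_0}.\tag{3.2}$$

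Thus the exposure has a sharp peak at a worst-case default. Apart from the factor $\sigma_\rho$, the law of the peak depends on neither the market model nor the credit curve.

## 3.3 Convergence as $\Delta\to0$

Let $\beta=-\zeta(1/2)/\sqrt{2\pi}$, where $\zeta$ is the Riemann zeta function.

**Theorem 3.3.** *Under (A1)–(A3), for some $c>0$,*
$$\mathrm{CVA}^\Delta_*=\mathrm{CVA}_*-\beta\,\mathbb E[\sigma_\rho;\rho<\infty]\,\sqrt\Delta+O(\Delta^{1/2+c}).$$

In particular, if $\mathrm{CVA}_*>0$, the value on a fine grid is not an upper bound for defaults that can occur between dates.

# 4 The Relative Entropy Penalty

Write $\mathrm{KL}$ for relative entropy. With independence as the reference model, the penalized problem of [9], multiplied by $\theta$, is
$$\Phi(\theta)=\max_{\mu\in\Pi(p,q)}\big\{\theta\,\mathbb E_\mu[V_\tau^+]-\mathrm{KL}(\mu\,|\,p\otimes q)\big\}.$$
The set $\Pi(p,q)$ is weakly compact, and the objective is upper semicontinuous and strictly concave where finite. There is therefore a unique maximizer $\mu_\theta$. Let $\mathrm{CVA}_\theta=\mathbb E_{\mu_\theta}[V^+_\tau]$.

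Let $f_+\le f$ be the density of $\rho$ on $[0,T]$, and set
$$C_1=\mathbb E\Big[\log\frac{f(\rho)}{\sigma_\rho^2};\rho<\infty\Big]+Q_+\,\mathbb E\log\int_{\mathbb R}e^{-\mathcal B(s)}ds,$$
$$C_2=(1-Q_+)\log(1-Q_+)-\int_0^T(f-f_+)\log(1-f_+/f).$$

**Theorem 4.1.** *Under (A1)–(A3), for some $c>0$, as $\theta\to\infty$,*
$$\Phi(\theta)=\theta\,\mathrm{CVA}_*-2Q_+\log\theta+C_1+C_2+O(\theta^{-c}),\tag{4.1}$$
$$\mathrm{CVA}_\theta=\mathrm{CVA}_*-\frac{2Q_+}{\theta}+O(\theta^{-1-c}).\tag{4.2}$$

The factor $2$ comes from Brownian scaling: the penalty spreads default over a period of length about $\theta^{-2}$ around $\rho$. Under the condition in Theorem 3.1(iii), $\theta$ can be translated into a distance from the worst case using the default probability alone.

The theorem also gives the return on an entropy budget. The entropy used is $\mathcal E=\theta\,\mathrm{CVA}_\theta-\Phi(\theta)$. If $Q_+>0$, eliminating $\theta$ gives
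$$\mathrm{CVA}_*-\mathrm{CVA}_\theta\sim2Q_+\exp\Big(-1-\frac{\mathcal E+C_1+C_2}{2Q_+}\Big).$$

# 5 Estimation from Simulated Paths

Let $V^1,\dots,V^N$ be independent copies of $V$. We take $q_j=q((t_{j-1},t_j])$ and $q_{d+1}=1-Q$ as known. The linear program is
$$\max\sum_{i=1}^N\sum_{j=1}^{d+1}C_{ij}P_{ij}\quad\text{subject to}\quad\sum_jP_{ij}=\frac1N,\quad\sum_iP_{ij}=q_j,\quad P_{ij}\ge0,$$
with $C_{i,d+1}=0$. Denote its value by $\widehat{\mathrm{CVA}}{}^{\rm end}$ when $C_{ij}=(V^i_{t_j})^+$, as in [9]. Denote it by $\widehat{\mathrm{CVA}}{}^{\max}$ when
$$C_{ij}=\max_{t_{j-1}\le t\le t_j}(V_t^i)^+.$$

**Theorem 5.1.** *Suppose (A1)–(A3) hold.*

*(i) If $\mathrm{CVA}_*>0$ and $d\to\infty$ with $N$ at any rate, then*
$$\liminf_{N\to\infty}\sqrt N\big(\mathrm{CVA}_*-\mathbb E\,\widehat{\mathrm{CVA}}{}^{\rm end}\big)>0.$$

*(ii) If $d$ is a power of two with $N^{0.93}\le d\le N^{0.99}$, then*
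$$\sqrt N\big(\widehat{\mathrm{CVA}}{}^{\max}-\mathrm{CVA}_*\big)\Rightarrow\mathcal N(0,\operatorname{Var}M).$$
*The sample variance of the optimal dual variables of the row constraints converges in probability to $\operatorname{Var}M$.*

The variance in (ii) is the one that ordinary Monte Carlo would give if $\psi$ were known. The maxima may be taken over a subgrid of mesh at most $N^{-2}$, since this changes all the $C_{ij}$ by $o(N^{-1/2})$ in probability.

# 6 Examples

**A Gaussian exposure.** Let $V_t=\sigma W_t$ and $Q<1/2$. Theorem 3.1(iii) applies. To first order, the grid lowers the bound by $\beta\sigma Q\sqrt\Delta$ and the penalty lowers it by $2Q/\theta$. Neither term depends on the shape of the credit curve.

**A currency forward.** Let $V_t=F\,(e^{\nu W_t-\nu^2t/2}-1)$, and suppose $Q<\mathbb P(V_T>0)$. Again $Q_+=Q$. Since $\sigma_t=\nu(V_t+F)$,
$$\mathrm{CVA}_*-\mathrm{CVA}_*^\Delta\sim\beta\nu\,(\mathrm{CVA}_*+FQ)\sqrt\Delta.$$
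Take $\nu=0.1$ and, as in [9], a ten-year horizon, twenty dates, and a hazard rate of $0.04$. The right side then exceeds $0.013F$, which is about half of the CVA under independence. This is only the leading term. Our remainder bound does not certify its accuracy on so coarse a grid.

# 7 Concluding Remarks

Under (A1)–(A3), the dual curve is smoother than the exposure, and the worst case has a universal form near default. This gives the exact first-order effects of the grid and the penalty, as well as confidence intervals for the continuous-time bound.

The assumptions exclude jumps in exposure, including those at payment dates, and volatility that vanishes at or before the horizon. The remainder exponents produced by the proofs are very small. We have bounded the bias of $\widehat{\mathrm{CVA}}{}^{\rm end}$ from below but have not found its limit law. Finally, (2.1) allows default to anticipate the market, as the basic bound in [9] does. We impose no martingale constraints.

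# A Proof of Theorem 3.1(i)

The following conventions apply to all the appendices. We rescale time so that $T=1$. The letters $C,c$ denote positive constants, and $K$ denotes a random variable with all moments finite. All three may change from line to line.

Each argument has a small parameter, say $\delta$. An event is *negligible* if its probability is $O(\delta^k)$ for every $k$. We write $Y\prec y$ if $\{|Y|>\delta^{-\eta}y\}$ is negligible for every $\eta>0$, and we use the same notation for deterministic $Y$. The variables concerned have second moments bounded by a power of $1/\delta$, so negligible events can be ignored in expectations.

Let $D$ be the Malliavin derivative, $\|\cdot\|$ the norm of $L^2[0,1]$, and $L$ the Ornstein–Uhlenbeck generator. By (A1) and the standard estimates for stochastic differential equations, all Malliavin–Sobolev norms of $V_t-V_u$ and $w_t-w_u$ are $O(|t-u|^{1/2})$; see Nualart [18, Section 2.2]. Meyer's inequality and Kolmogorov's criterion then show that, for $\alpha<1/2$, the $\alpha$-Hölder norms of $V$, $w$, and $LV$ have all moments.

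We also have
$$|t-u|\le K\,\|DV_t-DV_u\|^2,\qquad 0\le u<t\le1.\tag{A.1}$$
Indeed, for $s\le t$ we have $D_sV_t=\nabla g(t,S_t)^\top Y_tY_s^{-1}a(s,S_s)$, where $Y$ is the Jacobian of the flow. Hence $|D_sV_t-w_t|\le K(t-s)^{1/3}$. With $\underline\sigma=\inf_t\sigma_t$, it follows that $|D_sV_t|\ge\underline\sigma/2$ when $0\le t-s\le(\underline\sigma/2K)^3$. Since $D_sV_u=0$ for $s>u$, (A2) gives (A.1).

## A.1 Existence of a Hölder Continuous Minimizer

The cost $(v,t)\mapsto v(t)^+$ is continuous and lies between $0$ and the integrable function $\|v\|_\infty$. By Kantorovich duality (Villani [23, Theorem 5.10(iii)]), (2.1) is attained, and there are integrable functions $M^\circ,\psi^\circ$ with values in $(-\infty,\infty]$ such that
$$M^\circ(v)+\psi^\circ(t)\ge v(t)^+\quad\text{for all }v,t.\tag{A.2}$$
Equality holds almost surely under an optimal law. Normalize $\psi^\circ(\infty)=0$, so that $M^\circ\ge0$. Because $Q<1$, we have $M^\circ(v)=0$ for some $v$. Hence $\psi^\circ\ge0$.

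Let $i(t,r)$ be the infimum of $\psi^\circ$ on $[t-r,t+r]\cap[0,1]$. Fix $0<\eta<\alpha<1/2$. For small $r$, the probability that $|\tau-t|\le r$ is at least $r\inf f$. This exceeds the probability that the $\alpha$-Hölder norm of $V$ is above $r^{-\eta}$. So equality holds in (A.2) at some $(v,t')$ with $|t'-t|\le r$ and with $v$ of Hölder norm at most $r^{-\eta}$. For every $u$,
$$\psi^\circ(u)\ge\psi^\circ(t')+v(u)^+-v(t')^+.$$
Therefore
$$0\le i(t,r)-i(t,2r)\le3r^{\alpha-\eta}.$$
Summing over dyadic scales shows that $\psi(t)=\lim_{r\downarrow0}i(t,r)$ satisfies $\psi(t)\le i(t,2r)+Cr^{\alpha-\eta}$. Since $\psi(u)\ge i(t,2r)$ for $|u-t|\le r$, the function $\psi$ is Hölder continuous of every order below $1/2$.

We have $0\le\psi\le\psi^\circ$, and (A.2) holds with $\psi$ in place of $\psi^\circ$ by continuity of $v$. Thus $M\le M^\circ(V)$ and $\mathcal J(\psi)=\mathrm{CVA}_*$. Consequently, under every optimal law,
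$$V_\tau^+=M+\psi(\tau)\quad\text{a.s.}\tag{A.3}$$

Fix an optimal law, realized jointly with $W$. For now, define $\rho=\tau$ if $V_\tau>0$ and $\rho=\infty$ otherwise. Appendix B shows that this agrees with the definition in the theorem. If $V_\tau\le0$, then (A.3) gives $M=\psi(\tau)=0$. So in all cases $\rho$ maximizes $V-\psi$ over $\mathbb T$, and its density $f_+$ on $[0,1]$ satisfies
$$f_+\le f,\qquad\psi\,(f-f_+)=0\ \text{ a.e.}\tag{A.4}$$

## A.2 Growth of the Dual Objective

For a finite set $I\subset\mathbb T$, a function $\chi$ on $I$, and $\theta>0$, define the soft maximum
$$G=\theta^{-1}\log\sum_{t\in I}e^{\theta(V_t-\chi(t))}.$$
It exceeds the maximum over $I$ by at most $\theta^{-1}\log|I|$. In the rest of Appendix A, $\langle\cdot\rangle$, $\operatorname{Var}$, and $\operatorname{Cov}$ refer to the random probability on $I$ with weights proportional to $e^{\theta(V_t-\chi(t))}$. In particular, $\operatorname{Var}(DV)=\langle\|DV-\langle DV\rangle\|^2\rangle$.

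**Lemma A.1.** *For all $I,\chi,\theta$, we have $\theta\,\mathbb E\operatorname{Var}(DV)\le\mathbb E\sup_t|LV_t|<\infty$.*

*Proof.* The chain rule gives $LG=\langle LV\rangle+\theta\operatorname{Var}(DV)$, and $\mathbb E[LG]=0$. $\square$

Let $\varphi\ge0$ be continuous or a step function. Put $h=\varphi-\psi$ and
$$e_u=M_{\psi+uh}-M+u\,h(\rho),\qquad0\le u\le1.$$
Then $e_u\ge0$, $e_0=0$, and $e_u$ is convex in $u$. It is therefore nondecreasing. By (A.4),
$$\Gamma(\varphi):=\mathcal J(\varphi)-\mathcal J(\psi)=\mathbb E[e_1]+\int\varphi\,(f-f_+),\tag{A.5}$$
and both terms are nonnegative.

**Lemma A.2.** $\ \int_0^1|\varphi-\psi|\le C\big(\Gamma(\varphi)^{1/2}+\Gamma(\varphi)\big)$.

*Proof.* Let $G_u$ be the soft maximum with $\chi=\psi+uh$, and let $k(u)=\mathbb E[G_u]$. Then
$$\partial_uG_u=-\langle h\rangle,\qquad k''(u)=\theta\,\mathbb E\operatorname{Var}(h),\qquad D\langle h\rangle=\theta\operatorname{Cov}(h,DV).$$
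Set $Y=G_{2/3}-G_{1/3}$. We use the Gaussian inequality $\mathbb E|Y-\mathbb EY|\le\sqrt{\pi/2}\;\mathbb E\|DY\|$ (Pisier [20]). Together with Cauchy–Schwarz, Lemma A.1, and the convexity of $k$, it gives
$$(\mathbb E|Y-\mathbb EY|)^2\le C\int_{1/3}^{2/3}k''\le3C\,[k(1)-k(2/3)-k(1/3)+k(0)].$$
Let $I$ increase to a dense set that contains $\infty$ and the jump points of $\varphi$, with $\theta/\log|I|\to\infty$. Then $G_u\to M_{\psi+uh}$ in $L^1$. The bracket tends to $\mathbb E[e_1-e_{2/3}-e_{1/3}]\le\Gamma$, and $Y$ tends to $-h(\rho)/3+e_{2/3}-e_{1/3}$. Hence, for some constant $x$,
$$\mathbb E|h(\rho)-x|\le C(\Gamma^{1/2}+\Gamma).$$
Since $h(\rho)=0$ with probability at least $1-Q$, the same bound holds for $|x|$, and so for $\int|h|f_+$. Finally, $\int|h|(f-f_+)=\int\varphi(f-f_+)\le\Gamma$ and $\inf f>0$. $\square$

The lemma shows that the minimizer is unique.

## A.3 Regularity

Consider the time changes $\pi_s(t)=te^s/(1-t+te^s)$ for $|s|\le1$. In the coordinate $y=\log(t/(1-t))$, the map $\pi_s$ is translation by $s$. We claim that, as $s\downarrow0$,
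$$\Gamma(\psi\circ\pi_s)+\Gamma(\psi\circ\pi_{-s})\prec s^{3/2}.\tag{A.6}$$
The left side is a second difference of $s\mapsto\mathcal J(\psi\circ\pi_s)$. We treat the two terms of $\mathcal J$ separately.

*The credit term.* Let $\tilde\psi$ and $\tilde f$ denote $\psi(t)$ and $t(1-t)f(t)$ as functions of $y$. The second difference of $\int(\psi\circ\pi_s)f$ equals
$$-\int_{\mathbb R}\big(\tilde\psi(y+s)-\tilde\psi(y)\big)\big(\tilde f(y+s)-\tilde f(y)\big)\,dy.$$
The first factor is $\prec s^{1/2}$ uniformly in $y$, and $\tilde f$ has bounded variation. So the integral is $\prec s^{3/2}$.

*The market term.* Let $S^u$ solve the equation driven by $W$ with coefficients $\pi_u'(t)\,b(\pi_u(t),\cdot)$ and $\pi'_u(t)^{1/2}a(\pi_u(t),\cdot)$. Put $V^u_t=g(\pi_u(t),S^u_t)$. Then $V^u$ has the law of $V\circ\pi_u$, so
$$\mathbb E[M_{\psi\circ\pi_{-u}}]=\mathbb E\sup_{\mathbb T}(V^u-\psi).$$
These models satisfy (A1) and (A2) uniformly in $|u|\le1$. Thus (A.1) and Lemma A.1 hold for them with uniform constants.

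The solution is twice differentiable in $u$ in every $L^k$, and its derivatives solve linear equations (Krylov [15, Section 2.8]). It follows that $\sup_t|\partial_u^2V_t^u|$ and the $\alpha$-Hölder norm of $Z=\partial_uV^u$ have all moments, uniformly in $u$, for each $\alpha<1/2$. Both $Z_t$ and $DV^u_t$ vanish at $t=0$ and at $t=\infty$. So (A.1) gives
$$|Z_t-Z_{t'}|^2\le K\|DV^u_t-DV^u_{t'}\|^{4\alpha},\qquad t,t'\in\mathbb T.$$

Let $G^u$ be the soft maximum of $V^u-\psi$ with $\theta=s^{-2}$, where $I$ consists of $\infty$ and a grid of mesh about $s^6$. Then $\mathbb E[G^u]-\mathbb E\sup_{\mathbb T}(V^u-\psi)\prec s^2$. Write each variance as half the mean squared difference of two independent samples. Hölder's inequality and Lemma A.1 give
$$\frac{d^2}{du^2}\mathbb E[G^u]=\mathbb E\langle\partial_u^2V^u\rangle+\theta\,\mathbb E\operatorname{Var}(Z)\le C+C_\alpha\theta\,\big(\mathbb E\operatorname{Var}(DV^u)\big)^{2\alpha}\le C_\alpha\theta^{1-2\alpha}.$$
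Since $\alpha<1/2$ is arbitrary, the second difference of the market term is at most $C_\eta s^{2-\eta}$ for every $\eta>0$. This proves (A.6).

Both terms in (A.6) are nonnegative, so Lemma A.2 gives
$$\int_0^1|\psi\circ\pi_s-\psi|\prec|s|^{3/4}.\tag{A.7}$$
For a function $h$ on $[0,1]$, define
$$\omega(h,\delta)=\frac1\delta\iint_{|t-u|\le\delta}|h(t)-h(u)|\,dt\,du.$$
Suppose $\min(t,1-t)\in[r,2r]$ with $r\ge\delta^{1/7}$, and $|u-t|\le\delta$. Then $u=\pi_s(t)$ with $|s|\le C\delta/r$ and $du\le Cr\,ds$. By (A.7), these $t$ contribute $\prec(\delta/r)^{3/4}$ to $\omega(\psi,\delta)$. Points within $\delta^{1/7}$ of an endpoint contribute $\prec\delta^{1/7+1/2}$. Summing over dyadic $r$ gives $\omega(\psi,\delta)\prec\delta^{9/14}$, and so $\omega(\psi,\delta)\le C\delta^{5/8}$.

Finally, compare $\psi(u)$ with its average over an interval of length $\ell\le\delta$ that contains $u$. This gives
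$$\sup_{|u-t|\le\delta}|\psi(u)-\psi(t)|\le C_\alpha\ell^\alpha+\frac1\ell\int_{|u-t|\le2\delta}|\psi(u)-\psi(t)|\,du.$$
Integrate over $t$ and take $\ell=\delta^{13/12}$. The result is $\prec\delta^{13/24}$. Since $13/24>0.54$, this proves (3.1). $\square$

# B Proof of Theorems 3.1(ii)–(iii) and 3.2

On most short windows, $V-\psi$ is close to a Brownian bridge that is independent of an approximation to the rest of the path. Whether the window contains the maximum of $V-\psi$ then depends on the bridge only through its own maximum.

## B.1 Windows and Near Ties

Let $1/\delta$ be an integer, and divide $[0,1]$ into windows $J=[t_J,t_J+\delta]$. Call $J$ *good* if the oscillation of $\psi$ on $J$ is at most $\delta^{0.52}$. By (3.1), the other windows have total length $O(\delta^{0.02})$. So $\rho$ lies in one of them with probability $O(\delta^{0.02})$. From now on, $J$ ranges over good windows.

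Put $\sigma_J=\sigma_{t_J}$ and
$$B^J_u=\sigma_J^{-1}w_{t_J}\cdot(W_{t_J+u}-W_{t_J}),\qquad0\le u\le\delta.$$
Let $\mathcal G_J$ be generated by $W_t$ for $t$ outside the interior of $J$. Given $\mathcal G_J$, the process $B^J$ is a Brownian bridge. Let $u_J$ be its maximizer, and set
$$m_J=\sigma_J\max_uB^J_u,\qquad z_J=\sigma_JB^J_\delta.$$

Define $\tilde V=V$ before $J$ and at $\infty$. After $J$, let $\tilde V_t=g(t,\tilde S_t)$, where $\tilde S$ solves the equation for $S$ from the initial value
$$\tilde S_{t_J+\delta}=S_{t_J}+a(t_J,S_{t_J})(W_{t_J+\delta}-W_{t_J}).$$
This value is within $O(\delta)$ of $S_{t_J+\delta}$ in every $L^k$, so $\sup_{t\notin J}|\tilde V_t-V_t|\prec\delta$. The level
$$\ell_J=\sup_{t\in\mathbb T\setminus J}(\tilde V_t-\psi(t))-(V-\psi)(t_J)$$
is $\mathcal G_J$-measurable. Itô's formula and the Burkholder–Davis–Gundy inequality give $\sup_u|V_{t_J+u}-V_{t_J}-\sigma_JB^J_u|\prec\delta$. Hence, off a negligible event, for all $J$,
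$$\begin{aligned}\sup_{u\le\delta}\big|(V-\psi)(t_J+u)-(V-\psi)(t_J)-\sigma_JB^J_u\big|&\le2\delta^{0.52},\\ \Big|\sup_{\mathbb T\setminus J}(V-\psi)-(V-\psi)(t_J)-\ell_J\Big|&\le2\delta^{0.52}.\end{aligned}\tag{B.1}$$

Let $x=\delta^{0.51}$ and $E_J=\{m_J>\ell_J+x\}$. Under (B.1), the event $E_J$ implies $R\ge x/2$ on $\mathbb T\setminus J$, and in particular $\rho\in J$. So the $E_J$ are disjoint off a negligible event, and $\sum_J\mathbb P(E_J)\le2$.

**Lemma B.1.** *For any $\mathcal G_J$-measurable levels $k_J$ and any $y\ge\delta$,*
$$\sum_J\mathbb P\big(|m_J-k_J|\le y,\ m_J\ge\ell_J-x\big)\prec y\,\delta^{-1/2}.$$

*Proof.* For $v\ge z_J^+$, the law of the maximum of a bridge is
$$H(v):=\mathbb P(m_J>v\mid\mathcal G_J)=\exp\big(-2v(v-z_J)/(\sigma_J^2\delta)\big),$$
and $H(v)=1$ for smaller $v$. Fix a small $\eta$. Off a negligible event, $\sigma_J\ge\delta^\eta$ and $|z_J|,m_J\le\delta^{1/2-\eta}$. The bounds on $\sigma_J$ and $z_J$ imply $-H'/H\le\lambda:=10\,\delta^{-1/2-3\eta}$ for $v\le2\delta^{1/2-\eta}$. At any $v\in[\ell_J-x,\delta^{1/2-\eta}]$, the conditional density of $m_J$ is therefore at most
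$$\lambda H(\ell_J-x)\le\lambda e^{2\lambda x}H(\ell_J+x)\le2\lambda\,\mathbb P(E_J\mid\mathcal G_J).$$
Integrate over $|v-k_J|\le y$, take expectations, and sum over $J$. $\square$

Take $k_J=\ell_J$ and $y=x$. Outside an event of probability $\prec\delta^{0.01}$, we have $|m_J-\ell_J|>x$ for all $J$. If $\rho\in J$, then (B.1) gives $m_J\ge\ell_J-4\delta^{0.52}$, so $E_J$ occurs. We conclude that, outside an event of probability $\prec\delta^{0.01}$,
$$\rho<\infty\iff\text{some }E_J\text{ occurs, and then }\rho\in J\text{ and }R\ge x/2\text{ on }\mathbb T\setminus J.\tag{B.2}$$

*Proof of Theorem 3.1(ii)–(iii).* Let $\delta\to0$ in (B.2). Almost surely on $\{\rho<\infty\}$, we get $M=R(\infty)>0$, and $\rho$ is the only maximizer. Conversely, $M>0$ implies $V_\tau>0$ by (A.3). The optimal law was arbitrary, so (ii) follows.

If $\psi(t)=0$ for some $t>0$, then $Q\ge\mathbb P(M>0)\ge\mathbb P(V_t>0)$. Under the condition in (iii), therefore, $\psi>0$ on $(0,1]$. Then $f_+=f$ by (A.4), and $\tau=\rho$ almost surely. $\square$

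## B.2 Proof of Theorem 3.2

Choose $\delta$ with $1/\delta$ an integer and $\varepsilon\le\delta^{1.03}\le2\varepsilon$. Take $c_0=10^{-4}$ and $\eta=10^{-5}$. The cells then have length at most $\delta^{1.02}$.

**Step 1: the maximum is away from the ends of the window.** Let $F_J$ be the part of $E_J$ on which:

- $\delta^\eta\le\sigma_J\le\delta^{-\eta}$;
- $m_J$ and $m_J-z_J$ lie between $\delta^{0.502}$ and $\delta^{1/2-\eta}$;
- the cell containing $t_J+u_J$ is at distance at least $\delta^{1.005}$ from both ends of $J$.

Apply Lemma B.1 with $y=\delta^{0.502}$, first for $k_J=0$ and then for $k_J=z_J$. This controls the failure of the lower bounds in the second condition. Increments of $\sigma_JB^J$ over times at most $2\delta^{1.005}$ are $\prec\delta^{0.5025}$, so those lower bounds imply the third condition off a negligible event. The other bounds fail only on negligible events. Thus $\sum_J\mathbb P(E_J\setminus F_J)\prec\delta^{0.002}$.

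**Step 2: decomposition at the maximum.** Put
$$y_-=m_J/\sigma_J,\qquad y_+=(m_J-z_J)/\sigma_J,\qquad L_-=u_J,\qquad L_+=\delta-u_J.$$
We use the classical decomposition of a Brownian bridge at its maximum [24, 7, 2]. Given $\mathcal G_J$ and $m_J$, the density of $u_J$ is proportional to
$$u^{-3/2}(\delta-u)^{-3/2}\exp\Big(-\frac{y_-^2}{2u}-\frac{y_+^2}{2(\delta-u)}\Big).\tag{B.3}$$
Let $\mathcal H_J$ be generated by $\mathcal G_J$, $m_J$, and $u_J$. Given $\mathcal H_J$, the processes $\max B^J-B^J_{u_J\pm s}$, $0\le s\le L_\pm$, are independent three-dimensional Bessel bridges from $0$ to $y_\pm$. On an enlarged space we can write them as
$$\big|X^\pm_s+(s/L_\pm)(y_\pm\mathbf e-X^\pm_{L_\pm})\big|,\tag{B.4}$$
where $\mathbf e$ is a unit vector and $X^\pm$ are independent three-dimensional Brownian motions, independent of $\mathcal H_J$. Note that $F_J\in\mathcal H_J$. Let $\mathcal B^J(\pm s)=\varepsilon^{-1/2}|X^\pm_{\varepsilon s}|$.

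**Step 3: comparison of paths.** Work on $F_J$, and let $r=\delta^{1.026}$. For $s\le r$, (B.4) differs from $|X^\pm_s|$ by at most $2\delta^{0.521-2\eta}$, off a negligible event. By (B.1),
$$\big|R(t_J+u_J\pm s)-\sigma_J|X^\pm_s|\big|\le5\delta^{0.52},\qquad0\le s\le r.\tag{B.5}$$

A three-dimensional Bessel process started at $v>z$ reaches $z$ with probability $z/v$. Hence
$$\mathbb P\Big(\inf_{s\ge s_0}|X_s^\pm|\le z\Big)\le Cz/\sqrt{s_0}.\tag{B.6}$$
A Bessel bridge from $v>z$ to $y>z$ of duration $l$ is a Brownian bridge conditioned to stay positive. It stays above $z$ with probability
$$\frac{1-e^{-2(v-z)(y-z)/l}}{1-e^{-2vy/l}}\ge\Big(1-\frac zv\Big)\Big(1-\frac zy\Big),$$
by concavity of $1-e^{-x}$. The value $v$ of (B.4) at time $r$ satisfies $\mathbb E[1/v\mid\mathcal H_J]\le C/\sqrt r$. So (B.4) is at most $z$ somewhere on $[r,L_\pm]$ with conditional probability at most $Cz/\sqrt r+z/y_\pm$.

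Take $z=\delta^{0.514}$. Except with conditional probability $O(\delta^{0.001})$, both (B.4) and $|X^\pm_s|$ exceed $z$ for $s\ge r$. Together with (B.1) and the bound $R\ge x/2$ outside $J$, this gives
$$\min\Big\{R(t),\ \sigma_J\sqrt\varepsilon\,\mathcal B^J\Big(\frac{t-t_J-u_J}\varepsilon\Big)\Big\}\ge\delta^{0.5145}\ge\varepsilon^{1/2-c_0}\tag{B.7}$$
for all $t\in\mathbb T$ with $|t-t_J-u_J|>r$.

Since $R(\rho)=0$, (B.7) places $\rho$ in the range of (B.5). Apply (B.6) with $s_0=\delta^{1.035}$ and $z=5\delta^{0.52-\eta}$. It shows that $|\rho-t_J-u_J|\le\delta^{1.035}$, except with conditional probability $O(\delta^{0.002})$. Also $\sigma_\rho-\sigma_J\prec\delta^{1/2}$.

If exactly one $F_J$ occurs, set $(\rho_\varepsilon,\hat\sigma,\mathcal B)=(t_J+u_J,\sigma_J,\mathcal B^J)$. Otherwise set $\rho_\varepsilon=\infty$ and $\hat\sigma=1$, and let $\mathcal B$ be an independent two-sided Bessel process. Because $\sum_J\mathbb P(F_J)\le2$, the exceptional events above have total probability $O(\delta^{0.001})$. Outside them, (B.2), (B.5), and (B.7) give assertion (ii). The moment bounds on $\hat\sigma$ follow from (A1) and (A2).

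**Step 4: exact independence.** On $F_J$, the logarithmic derivative of (B.3) is $O(\delta^{-1.01-4\eta})$. So (B.3) is constant on each admissible cell up to a factor $1+O(\delta^{0.009})$. The event $F_J$ depends on $u_J$ only through its cell. The process $\mathcal B^J$ is independent of $\mathcal H_J$, and the $F_J$ overlap negligibly.

It follows that the law of our triple is within $O(\delta^{0.009})$, in total variation, of the law described in (i) with the same joint distribution of $\hat\sigma$ and the cell. By maximal coupling, we can change the triple on an event of that probability so that (i) holds exactly. The total exceptional probability is below $\varepsilon^{c_0}$. $\square$

# C Proof of Theorem 3.3

The lower bounds here and in Appendix D construct a default time whose law is almost right. The following lemma corrects it.

**Lemma C.1.** *Let $\tau^\circ$ and $\tau'$ be random times defined jointly with $V$. Suppose they are infinite on the same event and otherwise differ by at most $r$. Suppose their laws differ by at most $m$ in total variation. Then a Markov kernel, applied to $\tau^\circ$ with independent randomization, produces a time $\tau''$ with the law of $\tau'$ and*
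$$\mathbb E|V_{\tau''}-V_{\tau^\circ}|\le C_\alpha(mr)^\alpha\quad\text{for every }\alpha<1/2.$$

*Proof.* The Wasserstein distance of order one between the two laws on $[0,1]$ is at most $r$. By Kantorovich–Rubinstein duality it depends only on their difference. So there is a coupling that leaves their common part in place, with $\mathbb P(\tau''\ne\tau^\circ)\le m$ and $\mathbb E[|\tau''-\tau^\circ|;\tau^\circ<\infty]\le r$. Apply Hölder's inequality to $K\,|\tau''-\tau^\circ|^\alpha\,\mathbf 1\{\tau''\ne\tau^\circ\}$ with exponents $1/(1-2\alpha)$, $1/\alpha$, and $1/\alpha$. $\square$

Because $f$ is bounded, (3.1) has the following consequence. If a random time $t$ is within $r$ of $\tau$ on an event $E\subset\{\tau<\infty\}$, then
$$\mathbb E\big[|\psi(t)-\psi(\tau)|;E\big]\le Cr^{0.54}.\tag{C.1}$$

Apply Theorem 3.2 with $\varepsilon=\Delta$. Take as cells blocks of $\lfloor\Delta^{-c_0}\rfloor$ grid intervals, the last block possibly shorter. On $\{\rho_\varepsilon<\infty\}$, write $\rho_\varepsilon=(I+U)\Delta$ with $I$ an integer and $U\in[0,1)$. Given the cell, $I$ and $U$ are uniform, and $I,U,\hat\sigma,\mathcal B$ are independent.

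Asmussen, Glynn, and Pitman [2] show that
$$\xi=\min_{j\in\mathbb Z}\mathcal B(j-U)\quad\text{has mean }\beta.$$
By independence and the moment bounds,
$$\mathbb E[\hat\sigma\xi;\ \Omega_\varepsilon,\ \rho<\infty]=\beta\,\mathbb E[\sigma_\rho;\rho<\infty]+O(\Delta^c).\tag{C.2}$$

## C.1 Upper Bound

Let $\underline R$ be the minimum of $R$ over $\{t_1,\dots,t_d,\infty\}$. Since $\psi\ge0$, under any joint law,
$$V^+_{\lceil\tau\rceil}\le M-\underline R+\psi(\lceil\tau\rceil).$$
By (C.1), $\mathrm{CVA}^\Delta_*\le\mathrm{CVA}_*-\mathbb E\,\underline R+C\Delta^{0.54}$. We have $\hat\sigma\xi\prec1$. So on $\Omega_\varepsilon\cap\{\rho<\infty\}$, off a negligible event, (3.2) gives $\underline R\ge\sqrt\Delta\,(\hat\sigma\xi-\Delta^{c_0})$. Elsewhere $\underline R\ge0$. The upper bound now follows from (C.2).

## C.2 Lower Bound

Let $\tau$ be a worst-case default time and $\gamma=c_0/10$. Let $j^*$ minimize $\mathcal B(j-U)$ over integers $|j|\le\Delta^{-\gamma}$. Then $\mathcal B(j^*-U)\prec1$. By (B.6), it equals $\xi$ except with probability $\prec\Delta^{\gamma/2}$.

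Let $\Omega'$ be the event that $\Omega_\varepsilon$ holds, $\rho<\infty$, and $(I+j^*)\Delta\in(0,1]$. Then $\mathbb P(\{\rho<\infty\}\setminus\Omega')=O(\Delta^{c_0})$. Define $\tau^\circ=(I+j^*)\Delta$ on $\Omega'$, and $\tau^\circ=\lceil\tau\rceil$ elsewhere. Since $\mathrm{CVA}_*=\mathbb E[V_\rho]$ and $V_t=M+\psi(t)-R(t)$,
$$\mathbb E[V^+_{\tau^\circ}]\ge\mathrm{CVA}_*+\mathbb E[\psi(\tau^\circ)-\psi(\rho);\rho<\infty]-\mathbb E[R(\tau^\circ);\rho<\infty].$$
The middle term is $O(\Delta^{0.54(1-\gamma)})$ by (C.1). On $\Omega'$, off a negligible event, (3.2) gives $R(\tau^\circ)\le\sqrt\Delta\,(\hat\sigma\mathcal B(j^*-U)+\Delta^{c_0})$. On $\{\rho<\infty\}\setminus\Omega'$, Hölder continuity gives $R(\tau^\circ)\prec\sqrt\Delta$. By (C.2),
$$\mathbb E[V^+_{\tau^\circ}]\ge\mathrm{CVA}_*-\beta\,\mathbb E[\sigma_\rho;\rho<\infty]\sqrt\Delta-O(\Delta^{1/2+c}).$$

It remains to correct the marginal. Within a full cell, $I$ is uniform on $\lfloor\Delta^{-c_0}\rfloor$ consecutive integers and independent of $j^*$. The last cell has probability $O(\Delta^{c_0})$. So the laws of $I+j^*$ and $I+1$ differ by $O(\Delta^{c_0-\gamma})$ in total variation. Since $\rho$ has a bounded density, $\mathbb P(\lceil\rho_\varepsilon\rceil\ne\lceil\rho\rceil)=O(\Delta^{c_0})$.

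Lemma C.1 therefore applies to $\tau^\circ$ and $\lceil\tau\rceil$, with $m=O(\Delta^{c_0-\gamma})$ and $r=2\Delta^{1-\gamma}$. It produces a feasible default date at a cost of $O(\Delta^{1/2+c_0/3})$. $\square$

# D Proof of Theorem 4.1

## D.1 Preliminaries

Let $f_+^{(s)}$ denote the average of $f_+$ over dyadic intervals of length $s$. Apply Theorem 3.2 with parameter $s$ and dyadic cells of length at least $2s$. Except with probability $O(s^{c_0})$, the times $\rho$ and $\rho_s$ are both infinite or lie in the same dyadic interval of length $s$. The law of $\rho_s$ gives equal mass to the two halves of each dyadic interval of length $2s$. Hence $\|f_+^{(s)}-f_+^{(2s)}\|_1=O(s^{c_0})$. Summing over finer scales gives
$$\|f_+-f_+^{(s)}\|_1=O(s^{c_0}).\tag{D.1}$$

Now apply Theorem 3.2 with $\varepsilon=\theta^{-2}$ and dyadic cells of length between $\varepsilon^{1-c_0}/2$ and $\varepsilon^{1-c_0}$. Comparing masses on dyadic intervals of length $s\in[\varepsilon,2\varepsilon)$ and using (D.1), we see that the laws of $\rho$ and $\rho_\varepsilon$ differ by $O(\varepsilon^{c_0})$ in total variation.

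Let $\gamma=c_0/10$ and $r=\varepsilon^{1-\gamma}$. Let $\Omega'$ be the event that $\Omega_\varepsilon$ holds, $\rho<\infty$, and $[\rho_\varepsilon-r,\rho_\varepsilon+r]$ lies in one cell. Then $\mathbb P(\{\rho<\infty\}\setminus\Omega')=O(\varepsilon^{c_0-\gamma})$. Define
$$Y=\int_{|s|\le\varepsilon^{-\gamma}}e^{-\hat\sigma\mathcal B(s)}\,ds.$$
Restricting the integral to $|s|\le\min(1,\hat\sigma^{-2})$ shows that $1/Y$ has bounded moments of all orders.

Let $Y'$ be the integral over $|s|>\varepsilon^{-\gamma}$. The density of $X^\pm_s$ is at most $Cs^{-3/2}$, so $\mathbb E[Y']=O(\varepsilon^{\gamma/2})$. Since $\log(1+Y'/Y)\le(Y'/Y)^{1/2}$, we may replace $Y$ by $Y+Y'$ in $\mathbb E\log Y$ at a cost of $O(\varepsilon^{\gamma/4})$. By scaling, given $(\rho_\varepsilon,\hat\sigma)$, the sum $Y+Y'$ has the law of $\hat\sigma^{-2}\int_{\mathbb R} e^{-\mathcal B}$. Hence
$$\mathbb E\big[\log(\varepsilon Yf(\rho));\Omega'\big]=-2Q_+\log\theta+C_1+O(\varepsilon^c).\tag{D.2}$$
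This remains true, with a smaller $c$, if a further event of probability $O(\varepsilon^c)$ is removed from $\Omega'$.

## D.2 Lower Bound

Given all the variables defined so far, draw $\tau^\circ$ from the following law $\kappa$.

- On $\Omega'$, $\kappa$ has density $(\varepsilon Y)^{-1}e^{-\hat\sigma\mathcal B((t-\rho_\varepsilon)/\varepsilon)}$ on $|t-\rho_\varepsilon|\le r$.
- On $\{\rho<\infty\}\setminus\Omega'$, $\kappa$ is uniform on $[\rho-\varepsilon,\rho+\varepsilon]\cap[0,1]$.
- On $\{\rho=\infty\}$, $\kappa=(q-f_+\,dt)/(1-Q_+)$.

We bound $A=\theta\int V_t^+\,\kappa(dt)-\theta V_\rho-\mathrm{KL}(\kappa\,|\,q)$ from below in each case.

On $\Omega'$, we have $\hat\sigma\mathcal B\prec\varepsilon^{-\gamma/2}$ throughout the support of $\kappa$. So the truncation in (3.2) is inactive there, off a negligible event. The term $-\theta R$ cancels the exponent in the density of $\kappa$, and
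$$A\ge\log(\varepsilon Y)+\int\big[\log f(t)+\theta(\psi(t)-\psi(\rho))\big]\kappa(dt)-\varepsilon^{c_0}.$$
By (C.1), the term in $\psi$ has expectation $O(\theta r^{0.54})=O(\varepsilon^c)$. Since $\log f$ has bounded variation, replacing $\log f(t)$ by $\log f(\rho)$ costs $O(r)$ in expectation.

On $\{\rho<\infty\}\setminus\Omega'$, Hölder continuity gives $A\prec1$. On $\{\rho=\infty\}$, we have $A\ge-\mathrm{KL}(\kappa\,|\,q)=C_2/(1-Q_+)$. With (D.2), the three cases give
$$\theta\,\mathbb E[V^+_{\tau^\circ}]-\mathbb E\,\mathrm{KL}(\kappa\,|\,q)\ge\theta\,\mathrm{CVA}_*-2Q_+\log\theta+C_1+C_2-O(\varepsilon^c).\tag{D.3}$$

Let $\tau'=\rho$ if $\rho<\infty$, and $\tau'=\tau^\circ$ otherwise. Then $\tau'$ has law $q$, and it is within $2r$ of $\tau^\circ$. On $\Omega'$, the displacement $\tau^\circ-\rho_\varepsilon$ is at most $r$ in size and is drawn from a law that depends only on $(\hat\sigma,\mathcal B)$. Given these variables and the cell, $\rho_\varepsilon$ is uniform. So the laws of $\tau^\circ$ and $\tau'$ differ by $O(\varepsilon^{c_0-\gamma})$ in total variation.

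Lemma C.1 yields $\tau''$ with law $q$ and $\theta\,\mathbb E|V_{\tau''}-V_{\tau^\circ}|=O(\varepsilon^{c_0/3})$. Write $I(\cdot\,;\cdot)$ for mutual information. Since $\tau''$ is obtained from $\tau^\circ$ by a Markov kernel, the law $\mu$ of $(V,\tau'')$ satisfies
$$\mathrm{KL}(\mu\,|\,p\otimes q)=I(V;\tau'')\le I(V;\tau^\circ)\le\mathbb E\,\mathrm{KL}(\kappa\,|\,q).$$
With (D.3), this proves the lower bound in (4.1).

## D.3 Upper Bound

Let $\bar f$ and $\bar f_+$ denote averages over cells. Define
$$\chi=-\log(1-\bar f_+/\bar f+\varepsilon^{c_0})\ \text{ on }[0,1],\qquad\chi(\infty)=0.$$
Then $-\log2\le\chi\le\log(1/\varepsilon)$. Apply the Gibbs variational inequality to the conditional law of $\tau$ given $V$. It gives
$$\Phi(\theta)\le\theta\,\mathrm{CVA}_*+\int\chi f+\mathbb E\log Z,\qquad Z=\int_{\mathbb T}e^{\theta(V_t^+-\psi(t)-M)-\chi(t)}\,q(dt).$$
Now $V^+_t-\psi(t)-M=-\min\{R(t),M+\psi(t)\}\le0$. Therefore, always,
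$$Z\le1-Q+\int e^{-\chi}f\le1-Q_++\varepsilon^{c_0}.\tag{D.4}$$

Let $\Omega''$ be the part of $\Omega'$ on which $Y\ge\varepsilon$ and $\hat\sigma\mathcal B(s)\ge\varepsilon^{-\gamma/4}$ for all $|s|\ge\varepsilon^{-\gamma}$. By (B.6), $\mathbb P(\Omega'\setminus\Omega'')=O(\varepsilon^c)$. On $\Omega''$, (3.2) gives $\theta R(t)\ge\varepsilon^{-\gamma/4}-1$ for $|t-\rho_\varepsilon|>r$. This includes $t=\infty$, where $R=M$. Hence
$$Z\le e^{\varepsilon^{c_0}}\,\varepsilon Y\,e^{-\chi(\rho)}\sup_{\text{cell of }\rho}f+C\exp(-\varepsilon^{-\gamma/4}).$$
The last term changes $\log Z$ by $O(\varepsilon)$. By bounded variation, replacing the supremum by $f(\rho)$ changes $\mathbb E[\log Z;\Omega'']$ by $O(\varepsilon^{1-c_0})$.

Use this bound on $\Omega''$ and (D.4) elsewhere. By (D.2),
$$\Phi(\theta)\le\theta\,\mathrm{CVA}_*-2Q_+\log\theta+C_1+(1-Q_+)\log(1-Q_+)+\int\chi\,(f-f_+)+O(\varepsilon^c).$$
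Finally,
$$\int\chi\,(f-f_+)\le-\int(\bar f-\bar f_+)\log(1-\bar f_+/\bar f)=-\int(f-f_+)\log(1-f_+/f)+O(\varepsilon^c).$$
The last step uses (D.1), (A3), and the Hölder continuity of $x\log x$ on $[0,1]$. This proves (4.1).

## D.4 The Penalized CVA

For every $\theta'$, using $\mu_\theta$ as a feasible law gives
$$\Phi(\theta')\ge\Phi(\theta)+(\theta'-\theta)\,\mathrm{CVA}_\theta.$$
Take $\theta'=\theta(1\pm\theta^{-c/2})$, with $c$ as in (4.1). The two resulting difference quotients bound $\mathrm{CVA}_\theta$ from above and below. By (4.1), both equal $\mathrm{CVA}_*-2Q_+/\theta+O(\theta^{-1-c/2})$. This proves (4.2). $\square$

# E Proof of Theorem 5.1

A superscript $i$ marks a quantity computed from the path $V^i$.

## E.1 Bias of the Endpoint Program

Since $\mathrm{CVA}_*>0$, we have $Q_+>0$. Let $k=Q_+/(12\sup f)$.

First suppose $\Delta\ge k/N$. Averaging the optimal empirical coupling over the sample gives a feasible joint law. So $\mathbb E\,\widehat{\mathrm{CVA}}{}^{\rm end}\le\mathrm{CVA}^\Delta_*$, and Theorem 3.3 gives the claim.

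Now suppose $\Delta<k/N$. Let $\mathcal U$ be the set of dates within $k/N$ of some finite $\rho^i$. Then
$$\sum_{t_j\in\mathcal U}q_j\le(2k+N\Delta)\sup f\le Q_+/4.$$
Apply Theorem 3.2 with $\varepsilon=1/N$, together with (B.6). For a small fixed $y>0$ and all large $N$, the event
$$\{\rho<\infty,\ R(t)\ge y/\sqrt N\text{ for all }t\in\mathbb T\text{ with }|t-\rho|>k/N\}$$
has probability at least $Q_+/2$.

Use $\varphi=\psi+yN^{-1/2}\mathbf 1_{\mathcal U}$ as column variables in the dual program. For each path, the maximum of $V^i-\varphi$ over the dates and $\infty$ is at most $M^i$. If path $i$ belongs to the event above, that maximum is at most $M^i-y/\sqrt N$. Weak duality and (C.1) give
$$\mathbb E\,\widehat{\mathrm{CVA}}{}^{\rm end}\le\mathrm{CVA}_*+C\Delta^{0.54}-\frac{yQ_+}{4\sqrt N}.$$
This proves (i).

## E.2 The Empirical Dual Solution

Let $\mathcal J_N(\varphi)=N^{-1}\sum_iM^i_\varphi+\int\varphi f$. Take optimal dual variables $\hat M_i,\hat\varphi_j$ for the program in (ii), normalized so that $\hat\varphi_{d+1}=0$.

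Every $q_j$ is positive, so complementary slackness gives $\hat\varphi_j=\max_i(C_{ij}-\hat M_i)$. For $j=d+1$ this says that $\min_i\hat M_i=0$. Hence, for $j,l\le d$,
$$0\le\hat\varphi_j\le\max_iC_{ij},\qquad|\hat\varphi_j-\hat\varphi_l|\le\max_i|C_{ij}-C_{il}|.$$
Regard $\hat\varphi$ as a step function on the grid. Then $\hat M_i=M^i_{\hat\varphi}$, and $\hat\varphi$ minimizes $\mathcal J_N$ among nonnegative step functions on the grid. Compare it with the smallest such function above $\psi$. By (3.1),
$$\widehat{\mathrm{CVA}}{}^{\max}=\mathcal J_N(\hat\varphi)\le\mathcal J_N(\psi)+C\Delta^{0.54}\le\mathcal J_N(\psi)+CN^{-0.502}.\tag{E.1}$$

Fix a small $\eta>0$. Let $\mathcal K$ be the class of step functions on the grid with
$$0\le\varphi\le N^\eta,\qquad|\varphi(t)-\varphi(u)|\le N^\eta(|t-u|+\Delta)^{1/2}.$$
Off a negligible event, $\hat\varphi\in\mathcal K$. Round the values of $\varphi$ on blocks of length about $\max(\Delta,x^2N^{-2\eta})$. This shows that the logarithm of the covering number of $\mathcal K$, at radius $x$ in the supremum norm, is at most
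$$C\min\{d,\ 1+N^{2\eta}/x^2\}\log(2+N^\eta/x).$$
We have $|M_\varphi-M_{\varphi'}|\le\|\varphi-\varphi'\|_\infty$. Hoeffding's inequality and Dudley's entropy bound [22, Corollary 2.2.8] therefore give
$$\mathbb E\sup_{\varphi\in\mathcal K}\big|\mathcal J_N(\varphi)-\mathcal J_N(\psi)-\Gamma(\varphi)\big|\le CN^{-1/2+2\eta}.$$
With (E.1), it follows that $\Gamma(\hat\varphi)\le N^{-1/2+3\eta}$ with probability tending to one.

## E.3 Nearly Optimal Curves Are Regular

**Lemma E.1.** *There is $c_1>0$ such that the following holds for small $\eta$ and large $N$. If $\varphi\in\mathcal K$ and $\Gamma(\varphi)\le N^{-1/2+3\eta}$, then $h=\varphi-\psi$ satisfies*
$$\|h\|_1\le N^{-1/5},\qquad\omega(h,s)\le N^{-c_1}\sqrt s\quad\text{for }\Delta\le s\le1.$$

*Proof.* Lemma A.2 gives the first bound. Since $\omega(h,s)\le4\|h\|_1$, it also gives the second for $s\ge N^{-1/4}$.

Let $\Delta\le s\le N^{-1/4}$. By (3.1), $\omega(\psi,s)\le CN^{-0.01}\sqrt s$, so it suffices to bound $\omega(\varphi,s)$. Note that $\Gamma/\sqrt s\le N^{-0.005+3\eta}$, because $d\le N^{0.99}$. Also, for every $y>0$,
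$$\int_0^1\sup_{|u-t|\le y}|\varphi(u)-\varphi(t)|\,dt\le CN^\eta\sqrt y.\tag{E.2}$$
For $y<\Delta$, this holds because the integrand vanishes unless $t$ is within $y$ of a date.

Apply Theorem 3.2 with $\varepsilon=s$, and let $U$ be independent and uniform on $[-1,1]$. Define
$$X(t)=s^{-1/2}\big(\varphi(t)-\varphi(t+sU)\big)^+$$
if $t$ and $t+sU$ lie in $[0,1]$, and $X(t)=0$ otherwise. Then $X\le2N^\eta$. Both $\rho$ and $\rho+sU$ have bounded densities, so (E.2) gives
$$\mathbb E|X(\rho)-X(\rho_s)|\le CN^\eta s^{c_0/2}.$$

For every $t$ we have $e_1\ge(h(\rho)-h(t)-R(t))^+$. Take $t=\rho_s+sU$. On $\Omega_s$, use (3.2) for $R(t)$, (C.1) for $\psi(t)-\psi(\rho)$, and (E.2) for $\varphi(\rho)-\varphi(\rho_s)$. Off $\Omega_s$, use $X\le2N^\eta$. By (A.5),
$$\mathbb E\big(X(\rho_s)-\hat\sigma\mathcal B(U)\big)^+\le\Gamma/\sqrt s+CN^\eta s^{c_0/2}\le CN^{3\eta-c_0/8}.$$

The process $\mathcal B$ is independent of $(\rho_s,\hat\sigma,U)$, and $\mathbb P(\mathcal B(u)\le y)\ge y^3/C$ for $|u|\le1$ and $0\le y\le1$. Take $y=X(\rho_s)/(2N^\eta)$. Since $\hat\sigma\le N^\eta$ off a negligible event, we obtain
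$$\mathbb E[X(\rho_s)^4]\le CN^{6\eta-c_0/8}.$$
Hence $\mathbb E[X(\rho)]\le CN^{2\eta-c_0/32}$.

By symmetry and (A3),
$$\omega(\varphi,s)\le\frac Cs\iint_{|t-u|\le s}\big(\varphi(t)-\varphi(u)\big)^+f(t)\,dt\,du.$$
Split $f=f_++(f-f_+)$. The first part contributes $C\sqrt s\,\mathbb E[X(\rho)]$. Since $\varphi\ge0$, the second contributes at most $C\int\varphi(f-f_+)\le C\Gamma$. The lemma follows with $c_1=c_0/40$. $\square$

## E.4 The Central Limit Theorem

Let $h=\hat\varphi-\psi$. With probability tending to one, $h$ satisfies the conclusions of Lemma E.1. Let $\nu_N$ be the restriction to $[0,1]$ of $N^{-1}\sum_i\delta_{\rho^i}-f_+\,dt$. We have $M^i_{\hat\varphi}\ge M^i-h(\rho^i)$, and $\int h(f-f_+)\ge0$ by (A.4). Therefore
$$\mathcal J_N(\hat\varphi)-\mathcal J_N(\psi)\ge-\int h\,d\nu_N.$$

Using a superscript $(s)$ for dyadic averages as before, write
$$h=h^{(1)}+\sum_{s=\Delta,2\Delta,\dots,1/2}\big(h^{(s)}-h^{(2s)}\big)+\big(\psi^{(\Delta)}-\psi\big).$$
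Bernstein's inequality gives $\nu_N(I)\prec\sqrt{s/N}$, simultaneously for all dyadic intervals $I$ of length $s\ge\Delta$. Also $\|h^{(s)}-h^{(2s)}\|_1\le\omega(h,2s)$. So each of the $O(\log N)$ terms in the sum has an integral against $\nu_N$ that is $\prec N^{-1/2-c_1}$.

The constant $h^{(1)}$ is at most $N^{-1/5}$ in size. The last term is deterministic and tends to zero uniformly, so its integral has mean zero and variance $o(1/N)$. Thus $\int h\,d\nu_N=o_{\mathbb P}(N^{-1/2})$. With (E.1),
$$\widehat{\mathrm{CVA}}{}^{\max}-\mathrm{CVA}_*=\frac1N\sum_{i=1}^N(M^i-\mathbb EM)+o_{\mathbb P}(N^{-1/2}),$$
and the central limit theorem follows.

Finally, $\|h\|_1\le N^{-1/5}$ and the moduli of continuity of $\hat\varphi\in\mathcal K$ and $\psi$ imply that $\|h\|_\infty\to0$ in probability. Since $|\hat M_i-M^i|\le\|h\|_\infty$, the sample variance of the $\hat M_i$ converges to $\operatorname{Var}M$. $\square$
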